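# A Short Proof of the Main Theorem on the Improved ε-Constraint Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The improved ε-constraint method of Ehrgott and Ruzika scalarizes a multiobjective program by means of weighted slack and surplus variables. We give a short proof that, for finite positive weights, its optimal solutions are properly efficient, and that every properly efficient solution is optimal for suitable such weights and bounds. The proof uses only Geoffrion's definition and linear inequalities. It needs no compactness, no continuity and no condition on the optimal slack and surplus values, and it gives explicit constants. We also recover the theorems on proper efficiency for the versions with slack or surplus variables alone. For these, the sufficient condition assumes positive auxiliary variables and objectives that are bounded below.

**Keywords:** Multiobjective programming, ε-constraint method, proper efficiency, trade-off bound.

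## 1 Introduction

### 1.1 Basics

In a multiobjective program, improving one objective usually means giving something up in another. A scalarization replaces the program by a family of single objective problems, and one wants to know which trade-offs their optimal solutions can have.

Let $p\ge 2$, let $X$ be any non-empty set, and let $f=(f_1,\dots,f_p):X\to\mathbb R^p$ be any function. We study

$$\min\ (f_1(x),\dots,f_p(x))\quad\text{subject to } x\in X. \tag{MOP}$$

Between vectors, $\leqq$ and $<$ are understood componentwise.

**Definition 1** *A solution $\hat x\in X$ is*

1. *weakly efficient if no $x\in X$ has $f(x)<f(\hat x)$;*
2. *efficient if $x\in X$ and $f(x)\leqq f(\hat x)$ imply $f(x)=f(\hat x)$;*
3. *strictly efficient if $x\in X$ and $f(x)\leqq f(\hat x)$ imply $x=\hat x$.*

**Definition 2** (Geoffrion, 1968) *An efficient solution $\hat x$ is properly efficient if some $M>0$ has the following property. Whenever $x\in X$ and $f_i(x)<f_i(\hat x)$, there is an index $j$ with $f_j(x)>f_j(\hat x)$ and*

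$$f_i(\hat x)-f_i(x)\le M\,\bigl(f_j(x)-f_j(\hat x)\bigr).$$

We call such an $M$ a *trade-off bound* for $\hat x$. Every larger number is a trade-off bound too.

Section 1.2 recalls the theorem to be proved, and Section 1.3 discusses the existing arguments. The two directions of the theorem are proved in Sections 2 and 3. Section 4 treats the two modifications from which the method was assembled, and Section 5 collects the results.

### 1.2 The Improved ε-constraint Method

The ε-constraint method (Chankong and Haimes, 1983) minimizes one objective $f_k$ under upper bounds $\varepsilon_i$ on the others. Ehrgott and Ruzika (2004, 2008) reward staying below these bounds and charge for exceeding them:

$$\begin{aligned}
\min\ & f_k(x)-\sum_{i\ne k}\lambda_i s_i^+ +\sum_{i\ne k}\mu_i s_i^-\\
\text{subject to }\ & f_i(x)+s_i^+-s_i^-\le\varepsilon_i && i\ne k\\
& s_i^+,\ s_i^-\ge 0 && i\ne k\\
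& x\in X.
\end{aligned}\qquad\bigl(P^{comb}_{\varepsilon_{-k}}\bigr)$$

The weights $\lambda_i,\mu_i$ are nonnegative real numbers. Throughout, we put

$$\lambda_k=\mu_k=1,$$

so that $\lambda$ and $\mu$ are vectors in $\mathbb R^p$.

We write ER for the 2004 report, to which all result numbers and comments on proofs refer. Its main result consists of ER Theorems 8, 9 and 10, which we state together.

**Theorem 1** (Ehrgott and Ruzika) *Suppose that $X\subset\mathbb R^n$ is compact and $f$ is continuous.*

1. *If $\lambda,\mu>0$ and $(\hat x,\hat s^+,\hat s^-)$ is optimal for $P^{comb}_{\varepsilon_{-k}}$, then $\hat x$ is efficient.*
2. *If moreover $\hat s^++\hat s^->0$, then $\hat x$ is properly efficient.*
3. *For each $k$, every properly efficient solution is part of an optimal solution of $P^{comb}_{\varepsilon_{-k}}$ for some $\varepsilon$ and some finite $\lambda,\mu>0$.*

ER work with $\lambda\leqq\mu$, because the problem is unbounded otherwise. The weights we construct for part 3 satisfy this condition.

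### 1.3 Earlier Proofs

ER first normalize the auxiliary variables. They prove part 1 in four cases, three of which depend on the position of the objective values relative to $\varepsilon$. For part 2 they pass to a subset of $X$ on which the scalarization is a weighted sum, apply Geoffrion's theorem there, and drop the inactive constraints defining the subset. This last step needs a further argument, since it can fail for unbounded objectives (Example 3). Part 3 is deduced from two separate converse theorems, one of which uses external stability.

A second route leads through general scalarization theory. For $0<\lambda\leqq\mu$, eliminating the auxiliary variables leaves the minimization of

$$\varphi(y)=y_k+\sum_{i\ne k}\max\{\lambda_i(y_i-\varepsilon_i),\ \mu_i(y_i-\varepsilon_i)\}$$

over $f(X)$. This function is related to the achievement functions of Wierzbicki (1980), to goal programming with negative weights (Ogryczak, 1994), and to conic scalarization (Kasimbeyli, 2013).

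The closest general results we know are Theorems 3.1 and 3.2 of Zamani and Soleimani-damaneh (2019). The subgradients of $\varphi$ lie between $\lambda$ and $\mu$, so the argument for their Theorem 3.1 applies to $\varphi$ and gives part 2 without compactness and without the condition $\hat s^++\hat s^->0$. We therefore do not claim the removal of these hypotheses as new. Their argument uses sequences, a nonsmooth mean value theorem, and the equivalence of Definition 2 with that of Benson (1979). Their converse uses the definition of Henig (1982) and requires a cone inclusion to be checked. Weidner (2017, Corollary 4 and Proposition 3) characterizes proper efficiency by strictly monotone sublinear functionals, again through the equivalence of these definitions.

Our proof keeps the auxiliary variables. Given an optimal solution and a competitor $x$, we add the gains of $x$ to the slack variables and its losses to the surplus variables. The result is always feasible, so one comparison of objective values gives an inequality valid on all of $X$. In terms of $\varphi$, this is a subadditivity estimate. Parts 1 and 2 follow from the inequality together, and the same inequality yields part 3. No restricted problem, limit, alternative notion of proper efficiency or cited theorem is needed.

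Two estimates are borrowed. The passage from a weighted inequality to a trade-off bound is the one Geoffrion (1968) used for weighted sums. The weight $1/((p-1)M)$ in the converse, and the summation that goes with it, come from the proof of ER Theorem 5.

## 2 From Optimality to Proper Efficiency

Fix $\hat x\in X$. For $x\in X$, define the vectors $g=g(x)$ of *gains* and $\ell=\ell(x)$ of *losses* by

$$g_i=\max\{f_i(\hat x)-f_i(x),0\},\qquad \ell_i=\max\{f_i(x)-f_i(\hat x),0\}.$$

Then $g_i\ell_i=0$ for every $i$, and

$$f(x)=f(\hat x)-g+\ell. \tag{1}$$

In this notation, $\hat x$ is properly efficient with trade-off bound $M>0$ exactly when

$$g_i\le M\max_{j\ne i}\ell_j\qquad\text{for all } x\in X \text{ and all } i. \tag{2}$$

Indeed, (2) is trivial for $g_i=0$, and for $g_i>0$ it is the condition in Definition 2. It also implies efficiency, because it allows no gain without a loss. Weidner (2017, Proposition 6) gives the same restatement in terms of cones.

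**Lemma 1** *If $(\hat x,\hat s^+,\hat s^-)$ is optimal for $P^{comb}_{\varepsilon_{-k}}$, then*

$$\lambda^Tg\le\mu^T\ell\qquad\text{for all } x\in X. \tag{3}$$

**Proof:**
Given $x\in X$, put

$$s_i^+=\hat s_i^++g_i,\qquad s_i^-=\hat s_i^-+\ell_i\qquad(i\ne k).$$

These numbers are nonnegative, and by (1)

$$f_i(x)+s_i^+-s_i^-=f_i(\hat x)+\hat s_i^+-\hat s_i^-\le\varepsilon_i .$$

Hence $(x,s^+,s^-)$ is feasible. Subtracting the optimal value from its objective value gives

$$0\le(\ell_k-g_k)-\sum_{i\ne k}\lambda_ig_i+\sum_{i\ne k}\mu_i\ell_i=\mu^T\ell-\lambda^Tg. \qquad\square$$

The next theorem contains parts 1 and 2 of Theorem 1.

**Theorem 2** *If $\lambda,\mu>0$ and $(\hat x,\hat s^+,\hat s^-)$ is optimal for $P^{comb}_{\varepsilon_{-k}}$, then $\hat x$ is properly efficient with trade-off bound*

$$M(\lambda,\mu):=\max_{1\le i\le p}\ \frac1{\lambda_i}\sum_{j\ne i}\mu_j .$$

**Proof:**
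Let $x\in X$ and $g_i>0$. Then $\ell_i=0$, so (3) gives

$$\lambda_ig_i\le\lambda^Tg\le\mu^T\ell\le\Bigl(\sum_{j\ne i}\mu_j\Bigr)\max_{j\ne i}\ell_j. \tag{4}$$

Division by $\lambda_i$ yields (2). $\square$

The construction in Lemma 1 also covers weights that may vanish, the subject of ER Propositions 5 and 6.

**Proposition 1** *If $\lambda,\mu\geqq0$ and $(\hat x,\hat s^+,\hat s^-)$ is optimal for $P^{comb}_{\varepsilon_{-k}}$, then $\hat x$ is weakly efficient. If all optimal solutions have the same $x$-component, then $\hat x$ is strictly efficient.*

**Proof:**
Let $f(x)\leqq f(\hat x)$. Then $\ell=0$, and (3) forces $\lambda^Tg=0$. In particular $g_k=0$, which excludes $f(x)<f(\hat x)$. Moreover, the solution $(x,s^+,s^-)$ from the proof of Lemma 1 is then optimal. Under the uniqueness assumption this gives $x=\hat x$. $\square$

## 3 From Proper Efficiency to Optimality

Inequality (3) is also sufficient for optimality, once the bounds are placed at $f(\hat x)$.

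**Lemma 2** *If $0\leqq\lambda\leqq\mu$ and (3) holds, then $(\hat x,0,0)$ is optimal for $P^{comb}_{\varepsilon_{-k}}$ with $\varepsilon=f(\hat x)$.*

**Proof:**
The solution $(\hat x,0,0)$ is feasible and has value $f_k(\hat x)$. Let $(x,s^+,s^-)$ be feasible and let $i\ne k$. By (1), the constraint reads $s_i^--s_i^+\ge\ell_i-g_i$. Since $s_i^+,s_i^-\ge0$, it also gives $s_i^-\ge\max\{\ell_i-g_i,0\}=\ell_i$. Therefore

$$\mu_is_i^--\lambda_is_i^+=\lambda_i(s_i^--s_i^+)+(\mu_i-\lambda_i)s_i^-\ \ge\ \mu_i\ell_i-\lambda_ig_i .$$

Sum over $i\ne k$ and add $f_k(x)=f_k(\hat x)+\ell_k-g_k$. This shows that the value of $(x,s^+,s^-)$ is at least $f_k(\hat x)+\mu^T\ell-\lambda^Tg\ge f_k(\hat x)$. $\square$

Part 3 of Theorem 1 now follows, with explicit weights.

**Theorem 3** *Let $\hat x$ be properly efficient and choose a trade-off bound $M\ge1$. For every $k$, the solution $(\hat x,0,0)$ is optimal for $P^{comb}_{\varepsilon_{-k}}$ whenever*

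$$\varepsilon_i=f_i(\hat x),\qquad 0\le\lambda_i\le\frac1{(p-1)M},\qquad \mu_i\ge M+1\qquad(i\ne k). \tag{5}$$

**Proof:**
For every $x\in X$, (2) and (5) give

$$g_k\le M\sum_{j\ne k}\ell_j,\qquad\qquad \lambda_ig_i\le\frac1{p-1}\sum_{j=1}^p\ell_j\quad(i\ne k).$$

Adding these $p$ inequalities, we obtain

$$\lambda^Tg\le\ell_k+(M+1)\sum_{j\ne k}\ell_j\le\mu^T\ell .$$

Since $\lambda_i\le1\le\mu_i$ for all $i$, Lemma 2 applies. $\square$

This completes the proof of Theorem 1. The two lemmas also show that the constant in Theorem 2 cannot be lowered.

**Example 1** *Given $0<\lambda\leqq\mu$, let $i$ attain the maximum in $M(\lambda,\mu)$. Define $y\in\mathbb R^p$ by $y_i=-M(\lambda,\mu)$ and $y_j=1$ for $j\ne i$. Take $X=\{0,y\}$, $f(x)=x$ and $\hat x=0$. Then (3) holds with equality, so $(\hat x,0,0)$ is optimal for $\varepsilon=0$. The smallest trade-off bound for $\hat x$ is $M(\lambda,\mu)$.*

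To reach a solution $\hat x$ that is merely efficient, ER Lemma 5 relies on infinite penalties, which force $s^-=0$. With $\lambda_i=0$ and $\varepsilon_i=f_i(\hat x)$ for $i\ne k$, the solution $(\hat x,0,0)$ is then optimal, because a better feasible solution would contradict the efficiency of $\hat x$. As ER observe for the surplus modification, finite penalties need not suffice. Lemma 1 makes this easy to see.

**Example 2** *Let $X=[0,1]$, $f(x)=(x^2,-x)$ and $k=2$. The solution $\hat x=0$ is efficient. Inequality (3) reads $x\le\mu_1x^2$ and fails for small $x>0$. Hence no choice of $\varepsilon$ and finite weights makes $\hat x$ optimal.*

## 4 The Two Separate Modifications

ER also study the problem $P^+_{\varepsilon_{-k}}$, obtained from $P^{comb}_{\varepsilon_{-k}}$ by fixing $s^-=0$, and the problem $P^-_{\varepsilon_{-k}}$, obtained by fixing $s^+=0$. In both we write $s$ for the remaining auxiliary vector. The converse results for these problems, ER Theorems 5 and 7, are immediate from Theorem 3.

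**Proposition 2** *Let $\hat x$ be properly efficient with trade-off bound $M\ge1$. For every $k$ and all parameters satisfying (5), $(\hat x,0)$ is optimal for both $P^+_{\varepsilon_{-k}}$ and $P^-_{\varepsilon_{-k}}$.*

**Proof:**
Both problems are restrictions of $P^{comb}_{\varepsilon_{-k}}$ that retain its optimal solution $(\hat x,0,0)$. $\square$

In the other direction, a single variable has to absorb both gains and losses, and it could become negative. This is where positive auxiliary variables and boundedness are used. Since continuous functions on a compact set are bounded, the following theorem contains ER Theorems 4 and 6.

**Theorem 4** *Suppose that every $f_i$ is bounded below on $X$. Let $(\hat x,\hat s)$ be optimal for $P^+_{\varepsilon_{-k}}$ with $\lambda>0$, or for $P^-_{\varepsilon_{-k}}$ with $\mu>0$. If $\hat s>0$, then $\hat x$ is properly efficient.*

**Proof:**
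Let $\sigma=\min_{i\ne k}\hat s_i>0$, and choose $D\ge\sigma$ such that $g_i(x)\le D$ for all $i$ and all $x\in X$. Fix $x\in X$. Note that the estimate (4) is valid for any two positive weight vectors that satisfy the inequality in (3) at this $x$.

*The problem $P^+_{\varepsilon_{-k}}$.* Suppose first that all $\ell_j\le\sigma$, and put $s_i=\hat s_i+g_i-\ell_i$ for $i\ne k$. Then $s_i\ge0$ and $f_i(x)+s_i=f_i(\hat x)+\hat s_i\le\varepsilon_i$, so $(x,s)$ is feasible. Optimality gives $\lambda^Tg\le\lambda^T\ell$, and (4) gives $g_i\le M(\lambda,\lambda)\max_{j\ne i}\ell_j$ for all $i$.

If instead some $\ell_j>\sigma$, then each $i$ with $g_i>0$ differs from $j$ and satisfies $g_i\le D\le(D/\sigma)\ell_j$. Thus (2) holds with $M=\max\{M(\lambda,\lambda),D/\sigma\}$.

*The problem $P^-_{\varepsilon_{-k}}$.* Let $t=\sigma/D\in(0,1]$, and put $s_i=\hat s_i+\ell_i-tg_i$ for $i\ne k$. Then $s_i\ge0$ and

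$$f_i(x)-s_i=f_i(\hat x)-\hat s_i-(1-t)g_i\le\varepsilon_i ,$$

so $(x,s)$ is feasible. Optimality gives

$$0\le\ell_k-g_k+\sum_{i\ne k}\mu_i(\ell_i-tg_i)\le\mu^T\ell-t\mu^Tg .$$

By (4), with $t\mu$ in place of $\lambda$, condition (2) holds with $M=M(\mu,\mu)/t$. $\square$

In contrast to Theorem 2, neither half of Theorem 4 holds for arbitrary objectives.

**Example 3** *Let $p=k=2$, $f(x)=x$, $\lambda_1=\mu_1=1$ and $\hat x=(0,0)$.*

*For $P^+_{\varepsilon_{-2}}$, take $X=\{\hat x\}\cup\{(2,-n):n=1,2,\dots\}$ and $\varepsilon_1=1$. Only $\hat x$ is feasible, and its optimal slack is $\hat s_1=1$.*

*For $P^-_{\varepsilon_{-2}}$, take $X=\{\hat x\}\cup\{(-n,2):n=1,2,\dots\}$ and $\varepsilon_1=-1$. With $\hat s_1=1$, the solution $\hat x$ has value $1$, while every other point has value at least $2$.*

*In both cases $(\hat x,\hat s)$ is optimal and $\hat s>0$, but the trade-offs $n/2$ are unbounded.*

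## 5 Conclusion

For weights $0\leqq\lambda\leqq\mu$, the improved ε-constraint method can return $\hat x$ for some $\varepsilon$ exactly when no competitor has weighted gains exceeding its weighted losses (Lemmas 1 and 2). Comparing this condition with Geoffrion's definition proves both directions of the theorem of Ehrgott and Ruzika. The table lists the results for $P^{comb}_{\varepsilon_{-k}}$, all of which hold for arbitrary $X$ and $f$ and finite weights.

| Conditions on an optimal solution | Conclusion for $\hat x$ | Result |
|---|---|---|
| $\lambda,\mu\geqq0$ | weakly efficient | Proposition 1 |
| $\lambda,\mu\geqq0$ and $\hat x$ unique | strictly efficient | Proposition 1 |
| $\lambda,\mu>0$ | properly efficient with bound $M(\lambda,\mu)$ | Theorem 2 |

| Condition on $\hat x$ | Conclusion for the scalarization | Result |
|---|---|---|
| properly efficient with bound $M\ge1$ | $(\hat x,0,0)$ is optimal under (5), for every $k$ | Theorem 3 |
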